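# Cost-Proportional Sampling Is Near-Optimal for Distributed Coreset Construction, for Every Learning Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coreset lets a server train models from a small weighted subset of data held by many nodes. The two general ways of collecting one are wasteful. Merging local coresets multiplies the communication by the number of nodes, and sensitivity sampling can need the square of the optimal coreset size. We remove both losses for every learning problem whose cost is a sum of nonnegative per-point costs. There is always a distribution over models, determined by a constant-factor estimate of the total cost, such that sampling points in proportion to their average normalized cost gives a small coreset. If $m(\eta)$ is the optimal centralized size of an $\eta$-coreset, the resulting protocol uploads about $\sup_{\eta\ge\epsilon}(\eta/\epsilon)^2m(\eta)$ points, however many nodes there are. With at least $\epsilon^{-2}$ nodes, every randomized interactive protocol needs about this many bits. Here "about" hides polylogarithmic factors in the size and a logarithmic factor in $\epsilon$.

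## I. Introduction

Suppose that $n$ nodes each hold part of a dataset and that a server wants to train several models on the whole. The server can ask for a *coreset*, a weighted subset on which every candidate model has nearly its true cost. Lu et al. [1] asked whether one coreset, collected with little communication, can serve many learning problems. They gave a protocol for Lipschitz costs whose additive error is proportional to a clustering cost of the data.

We study the general question behind their work: given an arbitrary collection of learning problems, how much must the nodes send so that the server obtains a coreset with relative error $\epsilon$?

Two methods apply to all problems. In the first, each node sends its own coreset, which costs $n$ times the centralized size. In the second, the nodes sample points by their sensitivities [3], [4]. This avoids the factor $n$, but its size bound is the *product* of the total sensitivity and a VC-type dimension. Protocols that avoid both losses have been designed one problem at a time.

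We give one protocol for all problems, and a nearly matching lower bound. Let $m(\eta)$ be the worst-case size of the smallest $\eta$-coreset when all data are in one place, and put
$$m^*(\epsilon)=\sup_{\epsilon\le\eta\le1}(\eta/\epsilon)^2\,m(\eta).$$
Let $\ell$ be logarithmic in the data size, in $m(1/6)$ and in $1/\epsilon$. Our protocol uploads
$$O\big(\ell^5\,m^*(\Omega(\epsilon/\ell))\big)$$
data points in total, plus $O(\ell)$ counters per node. For $n\ge\epsilon^{-2}$, every protocol needs
$$\Omega\big(n+\ell^{-4}\,m^*(O(\ell\epsilon))\big)$$
bits. In particular, any centralized coreset bound $A\epsilon^{-q}$ with $q\ge2$, however it was proved, is attained by distributed sampling up to polylogarithmic factors.

### A. Related Work

Balcan, Ehrlich and Liang [2] showed how nodes can share one sampling budget for clustering, and the protocol of [1] builds on theirs. Sharper protocols for clustering and graph sparsification appear in [5], [6]. Huang and Yi [7] related the communication cost of additive approximations of range spaces to discrepancy.

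Munteanu and Omlor [9] showed that pure sensitivity sampling can be polynomially suboptimal for $\ell_p$ regression. For sums of norms, Jambulapati, Lee, Liu and Sidford [10] sample each term in proportion to its mean under a log-concave distribution, which they find by successive approximation. This is the closest precedent for our algorithm. Their analysis uses the geometry of norms, whereas we show that a suitable distribution exists for arbitrary costs.

For arbitrary $0/1$ costs, Brakensiek and Guruswami [11] determined the centralized coreset size up to logarithmic factors and the dependence on $\epsilon$. See also [12], and [13] for real-valued costs. These works concern sparsifiers built with the whole dataset at hand. We need a sampling rule that a node can apply without seeing the other nodes' data.

Several ingredients have precedents. Superposing independent sparse solutions is inspired by the entropy argument of [11]. Reis and Rothvoss [14] use hypercontractivity in sparsification, for a different purpose. Lemma III.2(a) is in the spirit of the triangular rank bound of [15]. The first phase of our protocol uses a standard leave-one-out argument [16], [17]. Our lower bound adapts the approximate-sum argument of Woodruff and Zhang [8].

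### B. Summary of Contributions

1. We prove that every learning problem has sampling scores that are average costs under a distribution over models. The distribution depends on the data only through a rough upper bound on the total cost (Theorem III.1).
2. We turn these scores into a protocol with logarithmically many rounds, in which the number of uploaded points does not depend on the number of nodes (Theorem IV.1).
3. We prove a nearly matching lower bound for every individual problem. It holds for protocols that exchange models, gradients, sketches or any other messages (Theorem V.1).

No continuity, convexity or geometric structure is assumed.

**Roadmap.** Section II gives the background. Section III constructs the scores, and Section IV presents the protocol. Section V evaluates it against all other protocols, and Section VI concludes. The lemmas are proved in Appendix A.

## II. Background

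### A. Coresets and Learning Problems

A *learning problem* has a sample space $\mathcal U$, a solution space $\mathcal X$, and per-point costs $\mathrm{cost}(p,x)\ge0$. Both spaces are finite, as they are in fixed precision, and no bound depends on their sizes. We discard points whose cost is always zero. Several problems on one sample space form a single problem, whose solution space is the disjoint union of theirs.

A *dataset* $P$ is a finite list of *entries*. An entry is a point $p$ with a weight $w_p>0$, and points may repeat. Datasets are added by concatenation and scaled by scaling their weights. We write $\mathrm{cost}(P,x)=\sum_{p\in P}w_p\,\mathrm{cost}(p,x)$.

**Definition II.1.** An *$\epsilon$-coreset* of $P$ is a reweighted sublist $D$ with $|\mathrm{cost}(D,x)-\mathrm{cost}(P,x)|\le\epsilon\,\mathrm{cost}(P,x)$ for all $x$. The least number of entries that suffices for every $P$ is $m(\epsilon)$.

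A *mixture* is a function $f=\sum_x\lambda_x\,\mathrm{cost}(\cdot,x)$ with all $\lambda_x\ge0$. Let $\mathcal C$ be the cone of mixtures, and put $P(f)=\sum_{p\in P}w_pf(p)$. We write $P\preceq Q$ if $P(f)\le Q(f)$ for all $f\in\mathcal C$. The *sensitivity* of an entry of $P$ is the maximum of $w_pf(p)/P(f)$ over mixtures with $P(f)>0$.

### B. Communication Model

Node $j\in[n]$ holds $P_j$, and $P=\sum_jP_j$. All parties know the learning problem. Nodes upload messages to the server, which can broadcast to all nodes. The transcript and the public randomness determine who speaks next. Local computation is unrestricted.

### C. Probabilistic Tools

Throughout, $\sigma$ is a vector of independent uniform signs. We use three known results.

*1) Entropy bounds.* Let $G\subseteq[0,1]^r$. Let $\mathrm{fat}(\eta)$ be the size of the largest coordinate set $J$ that has levels $(a_i)_{i\in J}$ with the following property: for each $I\subseteq J$, some $g\in G$ has $g_i\ge a_i+\eta$ on $I$ and $g_i\le a_i$ on $J\setminus I$. Let $\mathcal N(\eta)$ be the covering number of $G$ in the norm $\|\cdot\|_2/\sqrt r$. Mendelson and Vershynin [18] proved that
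$$\ln\mathcal N(\eta)\le O\big(\mathrm{fat}(c_0\eta)\ln(2/\eta)\big),\qquad 0<\eta<1,$$
for an absolute constant $c_0\in(0,1]$. Dudley's bound, in its truncated form [19], gives for $0<\alpha\le1$
$$\mathbb E\sup_{g\in G}\sum_i\sigma_ig_i\le4\alpha r+12\sqrt r\int_\alpha^1\sqrt{\ln\mathcal N(\eta)}\,d\eta .$$

*2) Hypercontractivity* [20]. Obtain $\sigma'$ from $\sigma$ by flipping each sign independently with probability $(1-\rho)/2$. If $1\le a\le b$ and $0\le\rho\le\sqrt{(a-1)/(b-1)}$, then $\|\mathbb E[z(\sigma')\mid\sigma]\|_b\le\|z\|_a$ for every real function $z$.

*3) Talagrand's inequality* [21]. Let $Z=\max_f|\sum_i(f(\xi_i)-\mathbb Ef(\xi_i))|$, where the $\xi_i$ are independent and $f$ ranges over a finite class. Suppose that $|f|\le b$ and $\sum_i\mathrm{Var}f(\xi_i)\le s^2$ for all $f$. Then $Z\le2\mathbb EZ+O(s\sqrt y+by)$ with probability at least $1-e^{-y}$.

## III. Robust Coreset Construction

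### A. Motivating Example

Take $k$ isolated points and a cloud of $k$ further points. Each isolated point has a solution that costs $1$ there and $0$ elsewhere. The other solutions realize all $\{1,2\}$-valued cost patterns on the cloud and cost $0$ off it. Each of $n\ge k$ nodes holds all $2k$ points with unit weights.

An exact coreset has $2k$ entries, while local coresets have at least $nk$ entries in total. By Lemma III.1 below, a $\frac16$-coreset contains at least half of the cloud. But the cloud has total sensitivity below $2$, against $k$ for the isolated points. Sensitivity sampling therefore needs $\Omega(k^2)$ draws.

Now choose a random solution that is a cloud solution with probability $\frac12$ and a uniformly random isolated solution otherwise. Sampling by its average normalized cost divides the budget correctly. We show that every problem has such a random solution.

### B. The Mixture Dimension

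**Definition III.1.** For $\eta\in(0,1]$, points $p_1,\dots,p_r$ are *$\eta$-shattered* if there are thresholds $\theta_i>0$ with the following property: for every $I\subseteq[r]$, some $f\in\mathcal C$ has $f(p_i)\ge(1+\eta)\theta_i$ for $i\in I$ and $f(p_i)\le\theta_i$ for $i\notin I$. Let $v(\eta)$ be the largest such $r$, and put
$$V(\gamma)=\sup_{\gamma\le\eta\le1}(\eta/\gamma)^2\,v(\eta),\qquad\Gamma=8v(1).$$

Thus $v$ is the fat-shattering dimension of $\mathcal C$ on a logarithmic scale. On shattered points, the costs reveal the weights.

**Lemma III.1.** *Let $p_1,\dots,p_r$ be $\eta$-shattered with thresholds $\theta_i$. For $y\in\mathbb R^r_{\ge0}$, let $P_y$ give $p_i$ the weight $y_i/\theta_i$. If*
$$|\mathrm{cost}(P_y,x)-\mathrm{cost}(P_{y'},x)|\le\epsilon\,\mathrm{cost}(P_z,x)\quad\text{for all }x,$$
*then $\eta\|y-y'\|_1\le3\epsilon\|z\|_1$. In particular, $v(\eta)\le2m(\eta/6)$.*

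### C. Coreset by Cost-Proportional Sampling

Fix a nonempty *reference dataset* $Q$. Let $L\subseteq\mathcal C$ be the convex hull of $0$ and the functions $\mathrm{cost}(\cdot,x)/\mathrm{cost}(Q,x)$ with $\mathrm{cost}(Q,x)>0$. For a dataset $Y$ with entries $(p_i,u_i)$, define
$$\|Y\|=\max_{f\in L}|Y(f)|,\qquad R(Y)=\mathbb E\max_{f\in L}\sum_i\sigma_iu_if(p_i).$$
We also apply the seminorm $\|\cdot\|$ to differences of datasets.

*Sketch of analysis:* We seek a score $t\in L$ for which every possible sample $Y$ has small $R(Y)$.

1. If every score had a bad sample, Brouwer's theorem would give a score that dominates, up to a factor $2$, the average of the mixtures that defeat it.
2. Such a mixture may be concentrated on a few points. Averaging it over noisy copies of the signs flattens it and loses only a logarithmic factor.
3. Where the flattened mixture is $T$ times the score, we add up $T$ independent bad samples and their mixtures. By step 1 they interfere only by a constant.
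4. The sum is a flat mixture that correlates with more random signs than the dimension allows.

*Complete analysis:* The following lemmas are proved in Appendix A. Put $\varphi(z)=1-e^{-z}$. The constants $C_0,C_1$ are absolute.

**Lemma III.2.** *(a) The sensitivities of any dataset sum to at most $\Gamma$. (b) Some $t_0\in L$ satisfies $f\le\Gamma t_0$ for all $f\in L$.*

**Lemma III.3.** *For any points $p_1,\dots,p_r$, numbers $b_i>0$ and $\gamma\in(0,1]$,*
$$\mathbb E\sup_{f\in\mathcal C}\sum_{i=1}^r\sigma_i\,\varphi\big(b_if(p_i)\big)\le C_0\gamma\big(r+V(\gamma)\ln^3(2/\gamma)\big).$$

**Lemma III.4.** *Let $\gamma\in(0,1]$, let $\ell\ge\ln(2\Gamma/\gamma)$ be an integer, and let $M=\ell^4V(\gamma)$. There is $t\in L$ with $f\le2\Gamma t$ for all $f\in L$ such that every dataset $Y$ with weights $u_i=1/(Mt(p_i))$ satisfies*
$$R(Y)\le C_1\ell\gamma\,(1+\|Y\|).\tag{1}$$

**Theorem III.1.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $\epsilon\in(0,1]$, let $\ell\ge2\ln(2\Gamma/(c\epsilon))$ be an integer, and put*
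$$M(\epsilon)=\ell^4\,V(c\epsilon/\ell).$$
*For every nonempty $Q$ there is a distribution $\mu$ on the solutions with $\mathrm{cost}(Q,x)>0$ whose score*
$$t(p)=\mathbb E_{x\sim\mu}\,\frac{\mathrm{cost}(p,x)}{\mathrm{cost}(Q,x)}$$
*works for every dataset $P\preceq Q$, in the following sense. Keep each entry of $P$ independently with any probability $\pi_p\ge\min\{1,M(\epsilon)w_pt(p)\}$, and give it weight $w_p/\pi_p$. With probability at least $1-e^{-\ell^2}$, the resulting dataset $D$ satisfies*
$$|\mathrm{cost}(D,x)-\mathrm{cost}(P,x)|\le\epsilon\,\mathrm{cost}(Q,x)\quad\text{for all }x.\tag{2}$$
*For the smallest allowed probabilities, $\mathbb E|D|\le M(\epsilon)$.*

*Proof.* Put $\gamma=c\epsilon/\ell$ and $M=M(\epsilon)$. Since $\ln\ell\le\ell/2$, Lemma III.4 applies. It suffices to prove (2) for the $t$ given by that lemma. Indeed, $t$ is dominated by a score of the stated form, and larger probabilities are allowed. The size bound holds because any such score has $P(t)\le Q(t)=1$.

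First consider Poisson sampling. Let $Y$ contain $N_p$ copies of entry $p$, each of weight $1/(Mt(p))$, where the $N_p$ are independent Poisson variables with means $\lambda_p=Mw_pt(p)$. Then $\mathbb EY(f)=P(f)$. Put $\Delta=\mathbb E\|Y-P\|<\infty$, and let $Y'$ be an independent copy of $Y$.

Given $Y+Y'$, each of its entries belongs to $Y$ or to $Y'$ according to an independent fair coin. Using $0\in L$, (1) and $\|P\|\le1$, we obtain
$$\Delta\le\mathbb E\|Y-Y'\|\le2\,\mathbb ER(Y+Y')\le2C_1c\epsilon\,(3+2\Delta).$$
For $c\le1/(8C_1)$ this gives $\Delta\le12C_1c\epsilon$.

Next let $\xi_p$ indicate that entry $p$ is kept in $D$. Every convex function $F$ satisfies
$$\mathbb EF(\xi_p/\pi_p)\le\mathbb EF(N_p/\lambda_p).$$
For $\pi_p=1$ this is Jensen's inequality. Otherwise $\lambda_p\le\pi_p$, so $N_p/\lambda_p$ avoids the interval $(0,1/\pi_p)$. Outside that interval, $F$ lies above the line through its values at $0$ and $1/\pi_p$. Both variables have mean $1$, so the inequality follows. Applying it one entry at a time gives $\mathbb E\|D-P\|\le\Delta$.

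Finally, $M\ge v(1)/\gamma^2$. So whenever $\pi_p<1$ and $f\in L$,
$$w_pf(p)/\pi_p\le2\Gamma/M\le16\gamma^2 .$$
Hence the variance of $D(f)$ is at most $16\gamma^2$. Talagrand's inequality, applied to the vertices of $L$ with $y=\ell^2$, gives
$$\|D-P\|\le24C_1c\epsilon+O(c\epsilon)\le\epsilon$$
for small $c$. This is (2) when $\mathrm{cost}(Q,x)>0$. When $\mathrm{cost}(Q,x)=0$, both costs in (2) vanish. ∎

The dimension can now be exchanged for the optimal coreset size.

**Corollary III.1.1.** *For $\epsilon\le1/6$ and $\ell$ as in Theorem III.1,*
$$\tfrac12V(6\epsilon)\le m^*(\epsilon)\le2\ell^4\,V(c\epsilon/\ell).$$

*Proof.* The first inequality follows from Lemma III.1. For $\eta\ge\epsilon$, Theorem III.1 with $Q=P$ and a Chernoff bound give $m(\eta)\le2\ell^4V(c\eta/\ell)$. By the definition of $V$, we have $(\eta/\epsilon)^2V(c\eta/\ell)\le V(c\epsilon/\ell)$. ∎

*Remark:* In Theorem III.1, $\mu$ is chosen before $P$. Nodes that agree on $Q$ can therefore sample without any further knowledge of each other's data.

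## IV. Distributed Coreset Construction

It remains to find a reference $Q$ with $P\preceq Q\preceq3P$. We first find one that is accurate within a polynomial factor, and then repeatedly halve its excess.

Let $N\ge1$ be the total number of entries, which the server learns in one round. Set
$$\ell=\big\lceil2\ln\big(8N\Gamma/(c\epsilon)\big)\big\rceil .$$
The parties fix in advance a rule that selects the score of Theorem III.1 from the reference and the accuracy.

**Algorithm 1: Distributed Cost-Proportional Sampling**

*Phase 1.* Start with $B$ empty and all entries active. Repeat $2\ell$ times, or until no entry is active:

1. Each node reports its number of active entries.
2. The server requests $4\Gamma$ independent uniformly random active entries, appends them to $B$ with their weights, and broadcasts them.
3. An entry becomes inactive if $w_p\,\mathrm{cost}(p,x)\le\mathrm{cost}(B,x)$ for all $x$.

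*Phase 2.* Set $Q_0=N\cdot B$. Put $\epsilon_k=\frac14$ for $k<2\ell$, and $\epsilon_{2\ell}=\epsilon/4$. For $k=0,\dots,2\ell$:

4. Each node computes the score $t_k$ for $Q_k$ and $\epsilon_k$. It selects each of its entries independently with probability $\pi_p=\min\{1,M(\epsilon_k)w_pt_k(p)\}$, and reports how many it selected.
5. If the total exceeds $2M(\epsilon_k)$, the server aborts. Otherwise the selected entries are uploaded. With weights $w_p/\pi_p$, they form $D_k$.
6. If $k<2\ell$, the server broadcasts them, and all parties set $Q_{k+1}=D_k+\frac14Q_k$.

*Output* $D_{2\ell}$.

**Theorem IV.1.** *For every learning problem, every $n$ and every $\epsilon\in(0,1]$, Algorithm 1 outputs an $\epsilon$-coreset of $P$ with probability at least $1-1/(10N)$. It takes $O(\ell)$ rounds. Besides one counter per node and round, the nodes together upload*
$$O\Big(\ell^4\,V\big(\tfrac{c\epsilon}{4\ell}\big)+\ell^5\,V\big(\tfrac{c}{4\ell}\big)\Big)\tag{3}$$
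*entries. The first term bounds the size of the coreset, and the second bounds the number of entries broadcast.*

*Proof.* **Communication overhead:** Phase 1 collects at most $8\Gamma\ell$ entries. Round $k$ of Phase 2 collects at most $2M(\epsilon_k)$. Summing gives (3).

**Quality of coreset:** In a round of Phase 1, imagine drawing one more active entry. It stays active only if its sensitivity among the $4\Gamma+1$ draws exceeds $\frac12$. By Lemma III.2(a), at most $2\Gamma$ of the draws have this property. By symmetry, the extra entry has it with probability at most $\frac12$.

The expected number of active entries therefore at least halves in each round. Except with probability $N4^{-\ell}$, none remains, and then $P\preceq N\cdot B$. Each entry of $B$ is an entry of $P$, so $B\preceq|B|P$. Since $N|B|\le8N\Gamma\ell\le4^\ell$, we have $P\preceq Q_0\preceq4^\ell P$.

Suppose that $P\preceq Q_k$. Except with probability $e^{-\ell^2}+e^{-M(\epsilon_k)/3}$, round $k$ does not abort and satisfies (2). For $k<2\ell$ this gives
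$$P\preceq Q_{k+1}\preceq P+\tfrac12Q_k .$$
By induction, $P\preceq Q_k\preceq(2+2^{-k}4^\ell)P$. Hence $Q_{2\ell}\preceq3P$, and the last round has relative error at most $3\epsilon/4$.

We have $\ell\ge9$, $N\le e^{\ell/2}/64$ and $M(\epsilon_k)\ge\ell^4$. So the failure probabilities sum to at most $e^{-\ell/2}\le1/(10N)$. ∎

**Corollary IV.1.1.** *Suppose that $m(\eta)\le A\eta^{-q}$ for all $\eta\in(0,1]$, where $A\ge1$ and $q\ge2$. Then Algorithm 1 uploads $O_q\big(A\epsilon^{-q}\log^{q+5}(2NA/\epsilon)\big)$ entries.*

*Proof.* Lemma III.1 gives $V(\gamma)\le2\cdot6^qA\gamma^{-q}$ and $\Gamma\le16\cdot6^qA$. ∎

*Remark (many problems):* A collection of $K$ problems can be treated as one problem, to which the lower bound below also applies. It can also be handled problem by problem. Increase $\ell$ by $\lceil2\ln K\rceil$, run the algorithm for each problem, and use the largest of the $K$ probabilities in a common last round. Theorem III.1 permits oversampling, so the result is one coreset, with one set of weights, for all $K$ problems. Its expected size is at most the sum of the $K$ sampling budgets.

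## V. Performance Evaluation

We compare Algorithm 1 with all protocols that give the server the same information. Say that a protocol *estimates all costs* if, on every input, with probability at least $2/3$ the server outputs estimates that lie within $(1\pm\epsilon)\,\mathrm{cost}(P,x)$ for all $x$ simultaneously. The messages are arbitrary, and the server's messages are free.

**Theorem V.1.** *There is an absolute constant $C$ with the following property. For any learning problem, suppose that a randomized protocol estimates all costs while the $n$ nodes send at most $b$ bits in total. Then*
$$b\ge\frac{j\;v(C\epsilon\sqrt j)}{2500}\qquad\text{for every }j\in[n]\text{ with }C\epsilon\sqrt j\le1.\tag{4}$$
*In particular, if $C\epsilon\le1$ and $n\ge\epsilon^{-2}$, then $b=\Omega\big(n+V(C\epsilon)\big)$.*

*Proof.* Put $\eta=C\epsilon\sqrt j$ and take $r=v(\eta)$ shattered points. Node $a\in[j]$ holds $p_i$ with weight $1/\theta_i$ exactly when $X_{ai}=1$, where the $X_{ai}$ are independent fair bits. The other nodes are empty. In the notation of Lemma III.1, $P=P_y$ with $y_i=\sum_aX_{ai}$.

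Fix the protocol's randomness so that it succeeds with probability at least $2/3$ over $X$. Let $\Pi$ be the transcript. Let $\hat y=\hat y(\Pi)\in\{0,\dots,j\}^r$ be any vector for which the output would be correct, if there is one. On success, Lemma III.1 with $z=y+\hat y$ gives
$$\|y-\hat y\|_1\le6r\sqrt j/C .$$
Call $i$ *close* if $|y_i-\hat y_i|\le\beta\sqrt j$, for an absolute constant $\beta\le1$ chosen below, and set $C=600/\beta$. On success, at least $99\%$ of the indices are close. So a uniformly random index is close with probability at least $0.66$.

We now bound this probability from above. Put $q_{ai}=\Pr[X_{ai}=1\mid\Pi]$ and $\delta_i=\frac1j\sum_a|q_{ai}-\frac12|$. The bits are independent, so $\sum_{a,i}I(X_{ai};\Pi)\le b$. By Pinsker's inequality and Cauchy–Schwarz,
$$\frac1r\sum_i\mathbb E\,\delta_i\le\sqrt{b/(jr)} .$$
The inputs that produce a given transcript form a product set over the nodes. Hence, given $\Pi$, each $y_i$ is a sum of independent bits. We claim that
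$$\Pr[i\text{ is close}\mid\Pi]\le\tfrac12+8\delta_i .\tag{5}$$

If $\beta\sqrt j<1$, then close means $y_i=\hat y_i$. Conditioning on all summands but the $a$th bounds this probability by $\frac12+|q_{ai}-\frac12|$. Averaging over $a$ proves (5).

If $\beta\sqrt j\ge1$, we may assume $\delta_i\le\frac18$. Then at least $j/2$ of the $q_{ai}$ lie in $[\frac14,\frac34]$. By Fourier inversion, each value of $y_i$ has conditional probability at most
$$\frac1{2\pi}\int_{-\pi}^{\pi}\Big(1-\tfrac34\sin^2\tfrac\omega2\Big)^{j/4}d\omega\le\frac{C_2}{\sqrt j}$$
for an absolute constant $C_2\ge1$. At most $3\beta\sqrt j$ values are close, so $\beta=1/(6C_2)$ gives (5).

Thus $0.66\le0.5+8\sqrt{b/(jr)}$, which is (4).

For $\eta\in[C\epsilon,1]$, take $j=\lfloor(\eta/(C\epsilon))^2\rfloor$. This gives $b\ge V(C\epsilon)/5000$ when $n\ge\epsilon^{-2}$.

Finally, $b\ge n/3$. Otherwise some node speaks with probability below $1/3$ on the empty input. Giving that node one entry changes the output distribution by less than $1/3$ in total variation, although no output is correct for both inputs. ∎

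**Comparison of the bounds:** The upper bound (3) is $O(\ell^5V(c\epsilon/(4\ell)))$ entries, and the lower bound is $\Omega(V(C\epsilon))$ bits. If $V(\gamma/2)=O(V(\gamma))$ between these two scales, the numbers agree up to polylogarithmic factors. If also $V(C\epsilon)=O(v(C\epsilon))$, then (4) with $j=1$ gives the same conclusion for every $n$. Corollary III.1.1 converts both bounds into the form stated in the introduction.

Since $V(\gamma)\ge v(1)/\gamma^2$, centralized constructions that beat the rate $\epsilon^{-2}$ always lose this advantage in a large network.

**Examples:** Each problem below has $m(\eta)=\tilde O(A/\eta^2)$. Algorithm 1 therefore uploads $\tilde O(A/\epsilon^2)$ entries.

| Problem | $A$ | Centralized bound |
|---|---|---|
| Euclidean $k$-means | $k^{3/2}$ | [22] |
| Euclidean $k$-median | $k^{4/3}$ | [22] |
| Rank-$k$ subspace approximation, fixed exponent in $[1,2)$ | $k$ | [23] |
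| Sums of norms of a parameter in $\mathbb R^d$ | $d$ | [10] |
| Arbitrary $0/1$ costs | $\mathrm{CL}$ | [11, Remark 5.20] |

Here $\mathrm{CL}$ is the length of the longest strictly increasing chain of unions of the sets $\{p:\mathrm{cost}(p,x)=1\}$. The first four rows have tailor-made sampling schemes, which the one algorithm matches up to logarithmic factors. For the last row, the two general methods of Section I give $\tilde O(\min\{n,\mathrm{CL}\}\cdot\mathrm{CL}/\epsilon^2)$ entries, so the gain is polynomial.

## VI. Conclusion

For every sum of nonnegative costs, the centralized coreset sizes determine the communication needed to collect a coreset from a large network, up to the factors described in Section V. Sampling by average cost under a suitable distribution over models attains this bound.

Three gaps remain.

- The distribution comes from a fixed-point theorem, and we have no efficient general algorithm for it.
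- The upper bound counts entries while the lower bound counts bits, so they also differ by the length of an entry.
- For $n<\epsilon^{-2}$ and coreset sizes that grow more slowly than $\epsilon^{-2}$, we do not know whether (4) is always attained.

## Appendix A: Proofs

### A.1. Proof of Lemma III.1

Restrict the shattering mixtures to $p_1,\dots,p_r$. Their convex hull contains the box $\prod_i[\theta_i,(1+\eta)\theta_i]$. Indeed, for any linear functional $\lambda$, the mixture for $\{i:\lambda_i>0\}$ has at least as large a value as any point of the box. So no point of the box can be separated from the hull.

Let $I=\{i:y_i>y_i'\}$. Choose $f\in\mathcal C$ equal to $(1+\eta)\theta_i$ on $I$ and to $\theta_i$ off $I$. Choose $f'\in\mathcal C$ with the opposite pattern. The hypothesis extends to mixtures, so
$$\eta\|y-y'\|_1=(P_y-P_{y'})(f-f')\le\epsilon P_z(f+f')\le3\epsilon\|z\|_1 .$$

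Now let $y=z$ be the all-ones vector and let $\epsilon=\eta/6$. Any $\epsilon$-coreset $P_{y'}$ of $P_y$ has $\|y-y'\|_1\le r/2$, and hence at least $r/2$ entries. ∎

### A.2. Proof of Lemma III.2

(a) Let the entries $(p_i,w_i)$ of $P$ have sensitivities $s_i\in(0,1]$, with sum $s$. Choose $f^i\in\mathcal C$ with $P(f^i)=1$ and $w_if^i(p_i)=s_i$. Put $A_{ij}=w_jf^i(p_j)/s_j$, so that $A_{ii}=1$.

Select each $i$ independently with probability $s_i/4$. The expected sum of $A_{ij}$ over selected pairs $i\ne j$ is at most
$$\sum_i\frac{s_i}{16}\sum_jw_jf^i(p_j)=\frac s{16}.$$
Discard each selected $j$ for which the sum of $A_{ij}$ over selected $i\ne j$ exceeds $\frac12$. In expectation, at least $s/4-s/8=s/8$ indices remain. The mixtures $\sum_{i\in I}f^i$ show that the remaining points are $1$-shattered, with thresholds $s_j/(2w_j)$. Hence $s\le8v(1)$.

(b) Put $F(p)=\max_{f\in L}f(p)$, and ignore points with $F(p)=0$. For a probability distribution $\nu$ on the other points, let $W$ be the dataset with weights $\nu_p/F(p)$, and let $a=\max_{f\in L}W(f)$. The sensitivity of $p$ in $W$ is at least $\nu_p/a$, so (a) gives $a\ge1/\Gamma$. By the minimax theorem,
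$$\max_{f\in L}\min_p\frac{f(p)}{F(p)}=\min_\nu\max_{f\in L}\sum_p\nu_p\frac{f(p)}{F(p)}\ge\frac1\Gamma.\qquad∎$$

### A.3. Proof of Lemma III.3

Let $G=\{(\varphi(b_if(p_i)))_{i\le r}:f\in\mathcal C\}\subseteq[0,1]^r$. For $a\ge0$,
$$\varphi((1+\eta)a)-\varphi(a)\le\eta ae^{-a}<\eta .$$
So $\varphi(a')\ge\varphi(a)+\eta$ implies $a'>(1+\eta)a$. Given mixtures that witness $\mathrm{fat}(\eta)$ for $G$, apply this at each coordinate to the largest low value and the smallest high value. This yields positive thresholds as in Definition III.1. Hence $\mathrm{fat}(\eta)\le v(\eta)$.

Put $\alpha=\gamma/c_0$. If $\alpha\ge1$, the trivial bound $r$ suffices. Otherwise, for $\alpha\le\eta<1$,
$$\ln\mathcal N(\eta)\le O\big(V(\gamma)\,\gamma^2\eta^{-2}\ln(2/\gamma)\big).$$
Dudley's bound is then $O\big(\gamma r+\gamma\sqrt{rV(\gamma)}\,\ln^{3/2}(2/\gamma)\big)$. The inequality of arithmetic and geometric means completes the proof. ∎

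### A.4. Proof of Lemma III.4

Set $C_1=12(e^{10}C_0+e)$, and call a dataset *bad* if it violates (1). With $t_0$ from Lemma III.2(b), let $\mathcal T=\frac12(t_0+L)\subseteq L$. This set is compact and convex, and $f\le2\Gamma t$ for all $f\in L$ and $t\in\mathcal T$.

Suppose that the lemma fails. Then each $t\in\mathcal T$ has a bad dataset with weights $1/(Mt(p_i))$.

**Step 1: a fixed point.** For each bad $Y$ and each sign vector $\sigma$, fix $g^Y_\sigma\in L$ attaining the maximum in the definition of $R(Y)$. Put $\bar g^Y=\mathbb E_\sigma g^Y_\sigma\in L$. The relatively open sets
$$O_Y=\{t\in\mathcal T:\ \tfrac12<Mu_it(p_i)<2\text{ for all entries }(p_i,u_i)\text{ of }Y\}$$
cover $\mathcal T$. Take a finite subcover $(O_{Y_k})$ and a subordinate continuous partition of unity $(\alpha_k)$. By Brouwer's theorem, the map
$$t\mapsto\tfrac12\Big(t_0+\sum_k\alpha_k(t)\,\bar g^{Y_k}\Big)$$
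has a fixed point $t\in\mathcal T$.

From now on, $Y$ is the random dataset that equals $Y_k$ with probability $\alpha_k(t)$. It is always bad, it always satisfies $t\in O_Y$, and
$$\mathbb E\,\bar g^Y(p)\le2t(p)\quad\text{for every }p\in\mathcal U.\tag{6}$$

**Step 2: flattening.** Fix a value of $Y$ and drop it from the notation. Let the *level* $T_i$ be the least number in $\{1,2,4,\dots\}$ with $\bar g(p_i)\le T_it(p_i)$. Then $T_i\le4\Gamma$, so at most $3\ell$ levels are possible. Also $T_it(p_i)\le t(p_i)+2\bar g(p_i)$ and $1/t(p_i)<2Mu_i$. Hence
$$\sum_iT_i\le2M\,Y(t+2\bar g)\le6M\|Y\|.\tag{7}$$

Let $\sigma'$ be the noisy copy of $\sigma$ with $\rho=1/\ell$, and define
$$h_\sigma=\mathbb E[g_{\sigma'}\mid\sigma]\in L,\qquad a_i(\sigma)=\frac{h_\sigma(p_i)}{T_it(p_i)} .$$
We have $\mathbb E_\sigma h_\sigma=\bar g$ and $\mathbb E_\sigma[\sigma_ih_\sigma(p_i)]=\rho\,\mathbb E_\sigma[\sigma_ig_\sigma(p_i)]$. Therefore
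$$\frac{R(Y)}{\ell}=\sum_iu_it(p_i)\,T_i\,\mathbb E_\sigma[\sigma_ia_i].\tag{8}$$

The function $z(\sigma)=g_\sigma(p_i)/(T_it(p_i))$ has mean at most $1$ and satisfies $0\le z\le2\Gamma\le e^\ell$. So $\|z\|_{1+1/\ell}\le e$. Hypercontractivity gives $\|a_i\|_{\ell+1}\le e$, and thus
$$\mathbb E_\sigma\big[a_i\mathbf 1\{a_i>e^2\}\big]\le e^{\ell+1}e^{-2\ell}\le e\gamma.\tag{9}$$

Let $\sigma^+$ and $\sigma^-$ be $\sigma$ with its $i$th sign set to $+1$ and $-1$. Adding the optimality inequalities for $g_{\sigma^+}$ and $g_{\sigma^-}$ gives $g_{\sigma^+}(p_i)\ge g_{\sigma^-}(p_i)$. The difference $h_{\sigma^+}(p_i)-h_{\sigma^-}(p_i)$ is $\rho$ times an average of such differences. So $a_i^+:=a_i(\sigma^+)\ge a_i^-:=a_i(\sigma^-)$, and
$$\kappa_i:=\mathbb E_\sigma[\sigma_i\varphi(a_i)]=\tfrac12\mathbb E_\sigma\big[\varphi(a_i^+)-\varphi(a_i^-)\big]\ge0 .$$

When $a_i^+\le e^2$, we have $a_i^+-a_i^-\le e^8(\varphi(a_i^+)-\varphi(a_i^-))$. Otherwise we use $a_i^+-a_i^-\le a_i^+$ and (9). Together these give $\mathbb E_\sigma[\sigma_ia_i]\le e^8\kappa_i+e\gamma$. Substituting into (8), and using $u_it(p_i)<2/M$ and (7),
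$$\frac{R(Y)}{\ell}\le\frac{2e^8}{M}\sum_iT_i\kappa_i+12e\gamma\|Y\|.\tag{10}$$

**Step 3: superposition.** Fix a level $T$. Draw $T$ independent copies $(Y^b,\sigma^b)$ of $(Y,\sigma)$, and put
$$H=\sum_{b=1}^Th^{Y^b}_{\sigma^b}\in\mathcal C .$$
Let $J$ be the set of pairs $(b,i)$ such that entry $i$ of $Y^b$ has level $T$.

Fix $b$, condition on $Y^b$, and consider $(b,i)\in J$ with point $p=p^b_i$. Write
$$\frac{H(p)}{Tt(p)}=a_i(\sigma^b)+\zeta,$$
where $\zeta\ge0$ is the contribution of the other copies. It is independent of $\sigma^b$, and by (6) its mean is at most $2$. Since $\varphi(a+\zeta)=\varphi(\zeta)+e^{-\zeta}\varphi(a)$, Jensen's inequality gives
$$\mathbb E\Big[\sigma^b_i\,\varphi\Big(\frac{H(p)}{Tt(p)}\Big)\,\Big|\,Y^b\Big]=\mathbb E[e^{-\zeta}\mid Y^b]\,\kappa_i\ge e^{-2}\kappa_i .$$
Summing over $J$ and taking expectations,
$$e^{-2}\,\mathbb E\sum_{i:T_i=T}T_i\kappa_i\le\mathbb E\sup_{f\in\mathcal C}\sum_{(b,i)\in J}\sigma^b_i\,\varphi\Big(\frac{f(p^b_i)}{Tt(p^b_i)}\Big).$$

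Given all the $Y^b$, the set $J$ and its points are fixed, and the signs are independent and uniform. By Lemma III.3, the right side is at most $C_0\gamma(\mathbb E|J|+\ell^3V(\gamma))$. Moreover, $\mathbb E|J|=\mathbb E\sum_{i:T_i=T}T_i$.

**Step 4: contradiction.** Sum the last bound over the at most $3\ell$ levels and use (7):
$$\mathbb E\sum_iT_i\kappa_i\le e^2C_0\gamma M\,\big(6\,\mathbb E\|Y\|+3\big).$$
With (10), this gives $\mathbb ER(Y)\le C_1\ell\gamma(1+\mathbb E\|Y\|)$. But $Y$ is always bad, which is a contradiction. ∎
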